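\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}

\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\cS{\mathcal{S}}
\def\cC{\mathcal{C}}
\def\P{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Clo}{\underline{C}}
\newcommand{\Cup}{}
\newcommand{\Chi}{\overline{C}}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Finite private states and the MAC feedback capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the feedback capacity of the two-user discrete memoryless multiple access channel (DM-MAC) is written as the average reward of a controlled system, each transmitter carries a private state. We ask how many values these states must take, allowing the input distributions to depend on the common output history in any way. For almost every channel and every weighted sum rate with positive weights, we show that no finite number suffices, unless the capacity equals the time-division rate or the rate available when one transmitter knows both messages. In particular, there is a nonempty open set of channels on which none of Kramer's $n$-letter regions reaches the sum capacity.

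We then determine the order of the loss for the binary adder channel. With $K$ pairs of private states, the best sum rate is below capacity by $\Theta(1/\log^2K)$.
\end{abstract}

\section{Introduction}

A feedback capacity can often be viewed as the optimal average reward of a stochastic control problem. This view is most useful when the input depends on the past only through the channel outputs and a variable with finitely many values. The receiver's belief on that variable is then a finite-dimensional state. The trapdoor channel was solved in this way~\cite{PeCuVaWe08}, and the same structure underlies graph-based encoders~\cite{SaHuPe19,ShSaPe23}.

For the discrete memoryless multiple access channel (DM-MAC), feedback can enlarge the capacity region~\cite{GaWo75}. The Cover--Leung region~\cite{CoLe81} is optimal when one input is determined by the other input and the output~\cite{Wi82}, but it can be improved in general~\cite{Kr03,BrLa05,VePr11}. Kramer~\cite{Kr98} characterized the capacity region as a limit of $n$-letter regions. Anastasopoulos and Pradhan~\cite{AnPr20} rewrote Kramer's expression as an average reward. Besides the receiver's belief on the messages, their system contains a \emph{private state} for each transmitter, which they single out for further study. Vasal~\cite{Va22} gave a Bellman equation on the receiver's belief alone. In both formulations the message sets, and hence the dimension of the belief, must grow with the horizon if the rate is to stay positive.

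This raises the question of how large the private states have to be. We let each transmitter draw fresh randomness, forget whatever it likes, and use the entire output history free of charge. We restrict only the number $K$ of pairs of private states available after each output history. The case $K=1$ gives the capacity without feedback, and $K\to\infty$ gives the capacity with feedback. The question is in the spirit of finite-memory hypothesis testing~\cite{HeCo70}. We know of no earlier converse of this type for the MAC with feedback.

The first part of the paper shows that, for almost every channel, no finite $K$ attains a weighted sum capacity that lies strictly between two elementary single-letter bounds (Theorem~\ref{th:main}). The lower bound is time division. The upper bound is the capacity when the more heavily weighted user knows both messages. The proof needs no formula for the capacity. It shows that an optimal scheme cannot discard any dependence between the transmitters, and that this forces it to contain equally good schemes with fewer states.

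The second part is quantitative. For the binary adder channel, the loss in sum rate is of exact order $1/\log^2K$ (Theorem~\ref{th:adder}). Thus $\exp(\Theta(\delta^{-1/2}))$ states are necessary and sufficient to come within $\delta$ of capacity.

Several ingredients are borrowed. Identity~\eqref{eq:w} is the one behind dependence balance~\cite{HeWi89}. Lemma~\ref{lm:recycle} applies the list-resolution idea of~\cite{GaWo75,CoLe81} to code trees, as in~\cite{Kr98,Kr03}. The register in Section~\ref{sec:register} is an asymmetric numeral system~\cite{Du13}. The inverse-square cost of keeping a random walk inside a buffer is familiar from power--delay tradeoffs~\cite{BeGa02}.

Throughout, logarithms are natural and $X_{1:t}=(X_1,\dots,X_t)$. Superscripts index users, and omitting the superscript gives the pair, as in $X_t=(X^1_t,X^2_t)$. ``Almost every'' refers to Lebesgue measure on channels with given alphabets.

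\section{Channel Model}

The channel is a DM-MAC $Q(z|x^1,x^2)$ with finite alphabets $\cX^1,\cX^2,\cZ$, each having at least two letters. Both transmitters learn $Z_t$ before time $t+1$. A \emph{history} is a finite string of outputs, and $hg$ denotes concatenation.

A \emph{scheme} of length $n$ assigns finite sets of private states $\cS^1_h,\cS^2_h$ to every history $h$ with $|h|\le n$. These sets are singletons for the empty history. After history $h$, user $i$ in state $s^i$ draws an input from a kernel $q^i_h(\cdot|s^i)$, observes the output $z$, and draws its next state in $\cS^i_{hz}$ from a kernel $r^i_{hz}(\cdot|s^i,x^i)$. All draws use independent randomness. The \emph{width} of the scheme is $\max_h|\cS^1_h||\cS^2_h|$.

Let $S^i_t$ be the state after time $t$, let $A^i_t=(X^i_t,S^i_t)$, and call $A^i_{1:t}$ the \emph{path} of user $i$. Then
\begin{equation}\label{eq:factor}
\P(a^1_{1:n},a^2_{1:n},z_{1:n})=\alpha^1(a^1_{1:n},z_{1:n})\,\alpha^2(a^2_{1:n},z_{1:n})\prod_{t=1}^nQ(z_t|x^1_t,x^2_t),
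\end{equation}
where $\alpha^i$ is the product of the kernels of user $i$. Summing out the states turns $\alpha^i$ into $\prod_t\P(x^i_t|x^i_{1:t-1},z_{1:t-1})$, which is the form of Kramer's input distributions. Conversely, each of those distributions is a scheme with $S^i_t=X^i_{1:t}$. The distributions in~\cite[Lemma~2]{AnPr20} are schemes whose states are the private beliefs $\hat\Pi^i_t$. Note that width is a property of the input distribution in the capacity formula, and not of the codes built from it.

Define
\begin{gather*}
I_1=\sum_{t=1}^nI(X^1_t;Z_t|X^2_{1:t},Z_{1:t-1}),\qquad
I_2=\sum_{t=1}^nI(X^2_t;Z_t|X^1_{1:t},Z_{1:t-1}),\\
I_3=\sum_{t=1}^nI(X_t;Z_t|Z_{1:t-1}).
\end{gather*}
By~\eqref{eq:factor}, $\P(x^i_{1:n},z_{1:n})=\prod_t\P(x^i_t|x^i_{1:t-1},z_{1:t-1})\P(z_t|x^i_{1:t},z_{1:t-1})$. The input kernels therefore cancel in the \emph{residual dependence}, giving
\begin{equation}\label{eq:w}
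w\triangleq I(X^1_{1:n};X^2_{1:n}|Z_{1:n})=I_1+I_2-I_3 .
\end{equation}

\begin{fact}[Theorem 5.1 in \cite{Kr98}]
Let $\cC_n$ be the convex hull of the pairs $(R_1,R_2)\ge0$ that satisfy $nR_1\le I_1$, $nR_2\le I_2$ and $n(R_1+R_2)\le I_3$ for some scheme of length $n$. The feedback capacity region under average error probability is the closure of $\bigcup_n\cC_n$.
\end{fact}

Fix $\beta\in(0,1]$ and let $C$ be the maximum of $R_1+\beta R_2$ over the capacity region. Exchanging the users covers all other positive weights. Since $I_1\le I_3\le I_1+I_2$, we have $C=\sup J_n/n$ over all lengths and schemes, where
\[
J_n=(1-\beta)I_1+\beta I_3
\]
is the \emph{reward}. Let $C^{(K)}$ be the same supremum over schemes of width at most $K$.

For a distribution $P$ on $\cX^1\times\cX^2$, put
\[
f(P)=(1-\beta)I(X^1;Z|X^2)+\beta I(X^1,X^2;Z).
\]
Let $\Chi=\max_Pf(P)$. Let $\Clo$ be the maximum over those $P$ under which one input is constant; this is the time-division value. If $P_h$ is the distribution of the next input pair given history $h$, then dropping $X^2_{1:t-1}$ from the conditioning in $I_1$ gives
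\begin{equation}\label{eq:single}
J_n\le\sum_{t=0}^{n-1}\E f(P_{Z_{1:t}}).
\end{equation}
Hence $\Clo\le C^{(1)}\le C^{(2)}\le\dots\le C\le\Chi$, and $C^{(K)}\to C$. Moreover $C^{(1)}$ is the maximum of $f$ over product distributions, which is the value without feedback.

We will need to cut a scheme at a history $h$ of length $t$ and positive probability. Let $\pi_h$ be the distribution of $S_t$ given $Z_{1:t}=h$. Let $J_L(h)$ be the sum of the terms of the reward at times $t+1,\dots,t+L$, evaluated conditionally on $Z_{1:t}=h$. The scheme \emph{restarted} at $(h,s)$ begins in the state pair $s$ and uses the kernels of the extensions of $h$. Its $L$-step reward is denoted by $J_L(h,s)$, so $J_L(h,s)\le LC$. Finally, let $V_n$ be the largest reward at length $n$ and width at most $K$. It is attained, by compactness.

\begin{lemma}\label{lm:cut}
For a scheme of width at most $K$,
\begin{equation}\label{eq:cut}
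0\le J_L(h)-\sum_s\pi_h(s)J_L(h,s)\le\log K .
\end{equation}
Consequently $V_n\ge nC^{(K)}-\log K$ for all $n$.
\end{lemma}
\begin{IEEEproof}
Condition on $Z_{1:t}=h$. Given $S_t$, the future is independent of the past. The difference in~\eqref{eq:cut} therefore equals
\[
(1-\beta)\sum_{u=t+1}^{t+L}I(S_t;Z_u|X^2_{1:u},Z_{1:u-1})+\beta\sum_{u=t+1}^{t+L}I(S_t;Z_u|Z_{1:u-1}).
\]
By the chain rule, each sum is at most $H(\pi_h)\le\log K$. It follows that $V_{n+m}\le V_n+V_m+\log K$. Concatenating schemes gives $V_{n+m}\ge V_n+V_m$. Thus $C^{(K)}=\lim V_n/n=\inf_n(V_n+\log K)/n$.
\end{IEEEproof}

\section{Finite private states on almost every channel}

\subsection{Regular channels}

For two input pairs $x,\tilde x$ of a channel with $Q>0$, define the log cross ratio
\[
\theta(x,\tilde x,z)=\log\frac{Q(z|x^1,x^2)\,Q(z|\tilde x^1,\tilde x^2)}{Q(z|x^1,\tilde x^2)\,Q(z|\tilde x^1,x^2)} .
\]
It vanishes unless $x$ and $\tilde x$ differ in both coordinates. Call $Q$ \emph{regular} if $Q>0$ and there is a $\mathbb{Q}$-linear map $\phi:\mathbb{R}\to\mathbb{R}$ such that
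\begin{equation}\label{eq:regular}
\eta\triangleq\min_{x^1\ne\tilde x^1,\;x^2\ne\tilde x^2}\ \max_z\ \phi(\theta(x,\tilde x,z))>0 .
\end{equation}
When $\phi$ is the identity, this is an open condition: every $2\times2$ subchannel has cross ratios on both sides of $1$. Allowing other maps gives the following.

\begin{lemma}\label{lm:generic}
Almost every channel is regular.
\end{lemma}
\begin{IEEEproof}
A nontrivial integer combination of the numbers $\log Q(z|x)$ is a real-analytic function on the connected set of positive channels. It is unbounded, so its zero set is null. Hence, for almost every $Q$, these numbers are linearly independent over $\mathbb{Q}$, and $\phi$ may be prescribed freely on them. Label each input alphabet by distinct integers, choose signs $\epsilon_z$ that are not all equal, and set $\phi(\log Q(z|x))=x^1x^2\epsilon_z$. Then $\phi(\theta)=(x^1-\tilde x^1)(x^2-\tilde x^2)\epsilon_z$, which gives~\eqref{eq:regular}.
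\end{IEEEproof}

\subsection{Structure of optimal schemes}

We first show that residual dependence costs rate whenever $C<\Chi$.

\begin{lemma}\label{lm:recycle}
Every scheme of length $n$ satisfies $nC-J_n\ge(\Chi-C)\,w/\log|\cZ|$.
\end{lemma}
\begin{IEEEproof}
We may assume $C<\Chi$ and $w>0$. Then $I_1,I_2\ge w>0$ by~\eqref{eq:w}. For a maximizer of $f$, let $R=I(X^1;Z|X^2)$ and $R_0=I(X^2;Z)$. Since $R+\beta R_0=\Chi$ and $R\le\Clo\le C$, we have $R_0>0$.

Fixing the randomness of user $i$ in advance gives a random code tree $T^i$, that is, a map from histories to inputs. Regard $n$ channel uses as one use of a MAC with independent inputs $T^1,T^2$ and output $Z_{1:n}$. The probability of $z_{1:t}$ given $T^i$ depends only on the letters of $T^i$ along $z_{1:t-1}$. The three mutual informations of this MAC are therefore $I_1,I_2,I_3$.

Use this MAC $N$ times, with random codebooks of sizes $e^{N(I_1-\epsilon)}$ and $e^{N(I_2-\epsilon)}$. By the standard joint typicality estimates, the following hold with probability tending to one. Each transmitter decodes the other's message from the feedback. The list of message pairs jointly typical with the output contains the true pair. This list has at most $e^{N(I_1+I_2-I_3)}=e^{Nw}$ entries.

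Both transmitters now know the position of the true pair in the list. They send it as a common message, while user 1 sends a new private message. Superposition coding does this at rates approaching $R_0$ and $R$~\cite{SlWo73}, in about $Nw/R_0$ further channel uses. Letting $N\to\infty$ and $\epsilon\to0$ gives
\[
C\ge\frac{I_1+\beta I_2+Rw/R_0}{n+w/R_0}=\frac{J_n+\Chi w/R_0}{n+w/R_0}.
\]
Rearrange and use $R_0\le\log|\cZ|$.
\end{IEEEproof}

If a finite width attains capacity, then Lemma~\ref{lm:cut} bounds the total loss uniformly in the length. Looking at the middle of a long optimal scheme, we can therefore extract a limit with exact structural properties.

\begin{lemma}\label{lm:limit}
Suppose $Q>0$ and $C^{(K)}=C$. There is a scheme of infinite length and width at most $K$, started from a possibly random state pair $S_0$, with the following properties.
\begin{enumerate}
\item[(i)] For every history $g$ and every $L$, $\ \sum_s\pi_g(s)[LC-J_L(g,s)]\le3\log K$.
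\item[(ii)] If $C<\Chi$, then for every $k$ the paths $A^1_{1:k}$ and $A^2_{1:k}$ are conditionally independent given $(S_0,S_k,Z_{1:k})$.
\item[(iii)] If $C=\Chi$, then $P_g$ maximizes $f$ for every history $g$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take a scheme attaining $V_n$. Every history $h$, say of length $t$, has positive probability. We must have $J_{n-t}(h)\ge V_{n-t}$. Otherwise the users could erase their states at $h$ and start an optimal scheme of length $n-t$, which would increase the total reward. By Lemma~\ref{lm:cut},
\[
|J_{n-t}(h)-(n-t)C|\le\log K .
\]
Apply this at $h$ and at its extensions by $L$ letters, where $t+L\le n$, and subtract. The result is $J_L(h)\ge LC-2\log K$. By~\eqref{eq:cut}, the inequality in (i) holds at $h$.

Next we define nonnegative quantities $\omega_k(h)$ that satisfy
\begin{equation}\label{eq:defect}
\sum_{t=0}^{n-k}\E\,\omega_k(Z_{1:t})\le ck,
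\end{equation}
with $c$ independent of $n$ and $k$. If $C=\Chi$, let
\[
\omega_k(h)=\E[\Chi-f(P_{Z_{1:t+k-1}})\mid Z_{1:t}=h].
\]
Then~\eqref{eq:defect} follows from~\eqref{eq:single} and $nC-V_n\le\log K$. If $C<\Chi$, let
\[
\omega_k(h)=I(A^1_{t+1:t+k};A^2_{t+1:t+k}\mid S_t,S_{t+k},Z_{t+1:t+k},Z_{1:t}=h),
\]
and put $w_t=I(A^1_{1:t};A^2_{1:t}|Z_{1:n})$. By~\eqref{eq:factor}, given all inputs and outputs, the two state sequences are independent, and each depends only on the outputs and its own user's inputs. Thus $w_t\le w_n=w$. The chain rule implies
\[
I(U,U';V,V'|Y)\ge I(U;V|Y)+I(U';V'|U,V,Y).
\]
Apply this first with $(U,V)=A_{1:t}$ and then with $(U,V)=S_{t+k}$. We obtain
\[
w_{t+k}-w_t\ge I(A^1_{t+1:t+k};A^2_{t+1:t+k}\mid A_{1:t},S_{t+k},Z_{1:n})=\E\,\omega_k(Z_{1:t}).
\]
The equality holds because, given $(S_t,S_{t+k},Z_{1:t+k})$, the block is independent of the earlier paths and the later outputs. The sum in~\eqref{eq:defect} is therefore at most $kw$. By Lemma~\ref{lm:recycle}, $w$ is bounded uniformly in $n$, and~\eqref{eq:defect} follows.

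Given $N$, take $n$ large. By~\eqref{eq:defect}, some history $h$ of length at most $n-N$ has $\sum_{k\le N}\omega_k(h)\le1/N$. Make $h$ the root, with initial distribution $\pi_h$, and let $N\to\infty$. Along a diagonal subsequence, the size of each state set is eventually constant, and the initial distribution and all kernels converge. Every history $g$ has probability at least $(\min Q)^{|g|}$. Hence $\pi_g$, $P_g$, $J_L(g,s)$ and $\omega_k$ are continuous in these data. The limit satisfies (i), and all $\omega_k$ vanish at its root. This is (ii) or (iii).
\end{IEEEproof}

\subsection{The converse}

\begin{theorem}\label{th:main}
Let $Q$ be regular and $\beta\in(0,1]$. If $C^{(K)}=C$ for some finite $K$, then at least one of the following holds:
\begin{enumerate}
\item[(a)] $C=\Clo$;
\item[(b)] $C=\Chi$, and the support of some maximizer of $f$ is a product set.
\end{enumerate}
In particular, for almost every channel and every $\beta$ with $\Clo<C<\Chi$, we have $C^{(K)}<C$ for all $K$.
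\end{theorem}
\begin{IEEEproof}
Let $K$ be the smallest width with $C^{(K)}=C$, and take the scheme of Lemma~\ref{lm:limit}. The terms in (i) are nonnegative, so
\begin{equation}\label{eq:regret}
J_L(g,s)\ge LC-\frac{3\log K}{\pi_g(s)}\qquad\text{whenever }\pi_g(s)>0 .
\end{equation}
Fix an initial pair $s_0$ of positive probability. In this proof, a path of user $i$ along $g$ starts at $s^i_0$ and has $\alpha^i>0$. Every path can be extended along every continuation of $g$. Since $Q>0$, any path of user 1 and any path of user 2 along $g$ occur together with positive probability. For the same reason, the state pairs reachable from a given pair along a given continuation form a product set. Deleting the unreachable states of a restarted scheme does not change its reward, and reduces its width to the largest size of such a set.

\emph{Step 1: at some history, every state pair is reachable from $s_0$.}
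Otherwise the scheme restarted from $s_0$ has width at most $K-1$ after deletion. By~\eqref{eq:regret} we would get $C^{(K-1)}=C$, contrary to minimality. (For $K=1$ the claim is trivial.) Call this history $g_0$. At any extension $g$ of $g_0$, every $s$ with $\pi_g(s)>0$ is then the endpoint of a pair of paths from $s_0$.

Since $\pi_{g_0}$ has full support, the distribution
\[
P_{g_0}(x)=\sum_s\pi_{g_0}(s)\,q^1_{g_0}(x^1|s^1)\,q^2_{g_0}(x^2|s^2)
\]
is supported on exactly a product set. If $C=\Chi$, property (iii) now gives (b). It remains to derive a contradiction from $\Clo<C<\Chi$.

\emph{Step 2: an obstruction to merging.}
For a path $a$ of user 1 and a path $b$ of user 2 along $g=z_{1:k}$, let $F(a,b)=\sum_{t\le k}\phi(\log Q(z_t|x^1_t,x^2_t))$. Put
\[
v(a,a';b,b')=F(a,b)-F(a,b')-F(a',b)+F(a',b').
\]
This is the sum over $t$ of $\phi(\theta(x_t,x'_t,z_t))$, where $x_t$ and $x'_t$ are the inputs of $(a,b)$ and $(a',b')$. Suppose that $(a,b)$ and $(a',b')$ end in the same state pair. By (ii), the probabilities of the four combinations of paths have cross ratio $1$. The factors $\alpha^i$ of~\eqref{eq:factor} cancel in this ratio. Taking logarithms and applying $\phi$ gives
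\begin{equation}\label{eq:merge}
(a,b)\text{ and }(a',b')\text{ end in the same state pair}\ \Longrightarrow\ v(a,a';b,b')=0 .
\end{equation}

\emph{Step 3: $v$ is unbounded over the extensions of $g_0$.}
Take any four paths $a,a',b,b'$ along an extension $g$ of $g_0$, and let $s$ be the endpoint of $(a,b)$. By~\eqref{eq:regret}, $J_L(g,s)>L\Clo$ for large $L$. By~\eqref{eq:single}, the scheme restarted at $(g,s)$ therefore has a history $g'$ after which neither input is constant.

Extend $a'$ and $b'$ along $g'$ in any way, and choose a possible next input for each. We can extend $a$ and $b$ along $g'$ so that their next inputs differ from those of $a'$ and $b'$, respectively. Stop at the first time after $g$ at which the inputs differ for both users. Before that time $v$ has not changed. At that time, choose the output given by~\eqref{eq:regular}, and complete the four paths with any possible states. This increases $v$ by at least $\eta$. The operation can be repeated indefinitely.

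\emph{Step 4: removing a state pair.}
Let $\theta_{\max}=\max|\phi(\theta)|$ and fix $L$. By Step 3, there are paths along some extension $g$ of $g_0$ with $v(a,a';b,b')>4L\theta_{\max}$. Choose $s^*$ with $\pi_g(s^*)\ge1/K$. By Step 1, it is the endpoint of some pair of paths $(a^*,b^*)$. From the definition of $v$,
\begin{align*}
v(a,a';b,b')={}&v(a,a^*;b,b^*)-v(a,a^*;b',b^*)\\
&-v(a',a^*;b,b^*)+v(a',a^*;b',b^*).
\end{align*}
So some pair $(\tilde a,\tilde b)$ has $|v(\tilde a,a^*;\tilde b,b^*)|>L\theta_{\max}$. One step changes $v$ by at most $\theta_{\max}$. Hence $v$ remains nonzero under all extensions of these four paths by at most $L$ steps.

Fix a continuation $g'$ with $|g'|\le L$, and extend $(\tilde a,\tilde b)$ along it. By~\eqref{eq:merge}, the resulting state pair is not reachable from $(g,s^*)$ along $g'$. This is impossible if $K=1$. If $K\ge2$, the first $L$ steps of the scheme restarted at $(g,s^*)$ have width at most $K-1$ after deletion. By~\eqref{eq:regret},
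\[
C^{(K-1)}\ge C-\frac{3K\log K}{L}.
\]
Since $L$ was arbitrary, this contradicts the minimality of $K$. The last assertion of the theorem follows from Lemma~\ref{lm:generic}.
\end{IEEEproof}

\subsection{Consequences for the sum capacity}

From now on $\beta=1$. The reward at history $h$ is then $f(P_h)$, which depends only on $\pi_h$ and the kernels. So $C^{(K)}$ is the optimal average reward of a Markov decision process whose state is a belief on at most $K$ points. Outside cases (a) and (b), none of these processes gives the capacity of a regular channel. For small output alphabets the answer is complete.

\begin{corollary}
For almost every channel with $|\cZ|\le3$, some finite width attains the feedback sum capacity if and only if time division attains it.
\end{corollary}
\begin{IEEEproof}
Write $Q_x=Q(\cdot|x)$, and let a maximizer of $f$ have output distribution $\nu$. On its support, $D(Q_x\|\nu)=\Chi$, that is, $H(Q_x)=\sum_zQ_x(z)(-\log\nu(z)-\Chi)$. The corresponding vectors $(Q_x,H(Q_x))\in\mathbb{R}^{|\cZ|+1}$ thus lie in a proper subspace. The determinant of any $|\cZ|+1$ such vectors is analytic in $Q$. It is not identically zero, because it tends to $\pm\log|\cZ|$ when the $Q_x$ tend to the point masses and the uniform distribution. Hence, for almost every $Q$, every maximizer has at most $|\cZ|\le3$ support points. A product set of this size has a singleton factor, so (b) implies (a). Conversely, if $C=\Clo$ then $C^{(1)}=C$.
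\end{IEEEproof}

\begin{corollary}
There is a nonempty open set of channels on which $C^{(K)}<C$ for all $K$. For these channels no region $\cC_n$ reaches the sum capacity, and $\bigcup_n\cC_n$ is not closed.
\end{corollary}
\begin{IEEEproof}
Let $Q_0$ be the channel $Z=X^1+X^2+N$ with binary inputs and a fair bit $N$, studied in~\cite{Kr03,TaUl09}. Here $\Clo=\frac12\log2$, while independent uniform inputs give $C^{(1)}>0.81\log2$. Also $\Chi=\log2$, attained only when $X^1=X^2$ is uniform. At that distribution $I(X^1;Z|X^2)=I(X^2;Z|X^1)=0$. So the cut-set upper bound on $C$,
\[
\max_P\min\{I(X^1,X^2;Z),\ I(X^1;Z|X^2)+I(X^2;Z|X^1)\},
\]
is strictly below $\Chi$. These single-letter quantities are continuous in $Q$, so $\Clo<C<\Chi$ near $Q_0$.

For small $\epsilon>0$, the cross ratios of $(1-\epsilon)Q_0+\epsilon/4$ at $z=0$ and $z=1$ lie on opposite sides of $1$. Theorem~\ref{th:main} therefore applies on a neighborhood of this channel. Finally, $\cC_n$ is generated by schemes of width at most $(|\cX^1||\cX^2|)^n$.
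\end{IEEEproof}

We remark that case (b) cannot be omitted, even for almost every channel. Take binary inputs and $\cZ=\{0,1\}^2$, and let $Q$ be close to the channel that outputs $x$ with probability $1/2$ and each other letter with probability $1/6$. Any maximizer $P^*$ of $f$ is close to uniform, so $\Chi>\Clo$. Let $P^*$ have means $e_1,e_2\approx1/2$ and covariance $\gamma^*\approx0$. Let each user's state be its last input. If the last input pair had conditional distribution $P^*$ or uniform, then under $\pi_h$ the two states have covariance $\gamma\approx\pm1/18$ and some means $\bar s^1,\bar s^2$. Let the users send $1$ with probabilities
\[
e_1+\tfrac14(S^1-\bar s^1)\qquad\text{and}\qquad e_2+\tfrac{4\gamma^*}{\gamma}(S^2-\bar s^2).
\]
The means and covariance are those of $P^*$, so $P_h=P^*$. Starting from uniform inputs, we get $C^{(4)}=\Chi>\Clo$ on an open set of channels.

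\section{The cost of finite private states on the binary adder channel}

Theorem~\ref{th:main} rests on compactness and gives no estimate of $C-C^{(K)}$. We now find the order of this gap for the channel $Z=X^1+X^2$ with $X^i\in\{0,1\}$. This channel is not regular, and the argument is a separate one. Here $J_n=H(Z_{1:n})$. All constants in this section, including those implied by $O(\cdot)$, are absolute.

\subsection{A single-letter inequality}

For $m\in[-1,1]^2$, let $p_m$ be the product distribution with biases $m_i=2\P(X^i=1)-1$. Then $H(p_m)=G(m_1^2)+G(m_2^2)$, where
\[
G(y)=\log2-\sum_{k\ge1}\frac{y^k}{2k(2k-1)},\qquad G''\le-\tfrac16 .
\]
The function $2G(y)-H(\frac{1+y}4,\frac{1-y}2,\frac{1+y}4)$ decreases on $[0,\frac13]$ from a positive to a negative value. Let $y_*=m_*^2$ be its root, with $m_*>0$, and put
\[
\nu=\Big(\frac{1+y_*}4,\frac{1-y_*}2,\frac{1+y_*}4\Big),\qquad C_*=2G(y_*)=H(\nu).
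\]
Willems~\cite{Wi82,Wi84} showed that $C=C_*$, about $1.582$ bits. This also follows from the two bounds proved below. Let $\Lambda(m)=-\E_{p_m}\log\nu(Z)$, and let $\Delta(m)$ be the distance from $m$ to the set $\{\pm(m_*,m_*)\}$.

\begin{lemma}\label{lm:quad}
There are $\mu\in(0,1)$ and $c>0$ such that, for all $m$,
\[
(1-\mu)\Lambda(m)+\mu H(p_m)\le C_*-c\,\Delta(m)^2 .
\]
\end{lemma}
\begin{IEEEproof}
Put $c_0=\log(\nu(1)/\nu(0))$ and $c_1=-G'(y_*)$. Both are positive, the first because $y_*<1/3$. Since $\P(Z=1)=(1-m_1m_2)/2$,
\begin{equation}\label{eq:Lambda}
\Lambda(m)=C_*+\tfrac{c_0}2(m_1m_2-y_*).
\end{equation}
Taylor's theorem for $G$ at $y_*$ gives
\[
H(p_m)\le C_*-2c_1(m_1m_2-y_*)-\Big[c_1(m_1-m_2)^2+\tfrac1{12}\sum_i(m_i^2-y_*)^2\Big].
\]
Choose $\mu$ with $(1-\mu)c_0=4\mu c_1$, so that the terms in $m_1m_2-y_*$ cancel. The bracket is at least a constant times $\Delta(m)^2$, because $|m_1^2-y_*|\ge m_*\big||m_1|-m_*\big|$.
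\end{IEEEproof}

\subsection{Lower bound on the loss}

The idea is that a nearly optimal scheme generates a random walk with almost no drift, while the width confines that walk to a range of order $\log K$.

\begin{lemma}\label{lm:lower}
There is $c>0$ such that $C^{(K)}\le C_*-c/\log^2K$ for all $K\ge2$.
\end{lemma}
\begin{IEEEproof}
Take a scheme of width at most $K$ whose length $n$ is a multiple of an integer $L$, chosen below. Put $\delta=C_*-H(Z_{1:n})/n$. The past inputs $X_{1:t-1}$ determine $Z_{1:t-1}$. By~\eqref{eq:factor}, the conditional distribution of $X_t$ given them is a product distribution $p_{M_t}$. Summing Lemma~\ref{lm:quad} over $t$ gives
\begin{equation}\label{eq:budget}
n\delta\ge c\sum_{t=1}^n\E\Delta(M_t)^2+(1-\mu)D(\P_{Z_{1:n}}\|\nu^n)+\mu H(X_{1:n}|Z_{1:n}).
\end{equation}
In particular $\delta\ge0$. Define
\[
\xi_t=\log\frac{\nu(Z_t)}{p_{M_t}(X_t)},\qquad Y_t=\log\frac{\P(X_{1:t}|Z_{1:n})}{\P(X_{1:t}|Z_{1:t})} .
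\]
The past inputs affect the future only through the state pair and the history. Thus $\E Y_t=I(X_{1:t};Z_{t+1:n}|Z_{1:t})\le\log K$. Also $\E e^{-Y_t}\le1$. Any variable $Y$ with $\E e^{-Y}\le1$ satisfies $\E|Y|\le\E Y+2$, so $\E|Y_t|\le\log K+2$.

Let $t$ be uniform on $\{0,L,\dots,n-L\}$, independently of everything else, and let $\Xi=\xi_{t+1}+\dots+\xi_{t+L}$. Since $\P(X_{1:t}|Z_{1:t})=\P(X_{1:t})/\P(Z_{1:t})$, we have
\[
\Xi=Y_{t+L}-Y_t+\log\frac1{\P(X_{t+1:t+L}|X_{1:t},Z_{1:n})}-\log\frac{\P(Z_{t+1:t+L}|Z_{1:t})}{\nu^L(Z_{t+1:t+L})} .
\]
By the chain rule and~\eqref{eq:budget}, each of the two logarithms has mean $O(L\delta)$. The first is nonnegative, and the second is again a variable with $\E e^{-Y}\le1$. Therefore
\begin{equation}\label{eq:confined}
\E|\Xi|\le2\log K+6+O(L\delta).
\end{equation}

We now bound $\E|\Xi|$ from below. The conditional mean and variance of $\xi_u$ given $X_{1:u-1}$ are bounded functions of $M_u$, smooth near $\pm(m_*,m_*)$. At these two points the mean $H(p_m)-\Lambda(m)$ is zero. The variance there is some $\sigma^2>0$, because $\xi_u$ takes different values at the inputs $(0,0)$ and $(1,1)$. Hence the conditional mean is $O(\Delta(M_u))$, and the conditional variance is at least $\sigma^2-O(\Delta(M_u))$. The conditional fourth moments are bounded, since $p\log^4p$ is bounded on $[0,1]$.

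By~\eqref{eq:budget}, the average of $\E\Delta(M_u)$ over $u$ is $O(\sqrt\delta)$. Let $\Xi'$ be the martingale sum obtained from $\Xi$ by subtracting the conditional means. Then
\[
\E|\Xi-\Xi'|=O(L\sqrt\delta),\qquad \E\Xi'^2\ge L\big(\sigma^2-O(\sqrt\delta)\big),\qquad \E\Xi'^4=O(L^2),
\]
the last by Burkholder's inequality. H\"older's inequality gives $\E|\Xi'|\ge(\E\Xi'^2)^{3/2}(\E\Xi'^4)^{-1/2}$. Combining this with~\eqref{eq:confined}, there are $\delta_0,c_2,c_3>0$ such that $\delta\le\delta_0$ implies
\[
c_2\sqrt L\le2\log K+6+c_3L\sqrt\delta .
\]
Choose $L=\lceil(4\log K+12)^2/c_2^2\rceil$. Then $\delta\ge\min\{\delta_0,\,c_2^2/(4c_3^2L)\}$. Since $C^{(K)}=\lim V_n/n$, the lemma follows.
\end{IEEEproof}

\subsection{A matching scheme}\label{sec:register}

Each user learns the other's input from the feedback, so the two can maintain a common register. We update it reversibly, so that almost all of the input entropy reaches the output.

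\begin{lemma}\label{lm:upper}
$C^{(K)}\ge C_*-O(1/\log^2K)$ as $K\to\infty$.
\end{lemma}
\begin{IEEEproof}
For an integer $s\ge1$, let $p^s$ be the product distribution with both biases equal to $(-1)^sm_*$. For each output $z$, list the pairs $(s,x)$ with $x^1+x^2=z$ in nondecreasing order of $s/p^s(x)$. Let $\Gamma(s,x)$ be the position of $(s,x)$ in its list. Then $z$ and $\Gamma(s,x)$ together determine $(s,x)$.

The average of the output distributions for even and odd $s$ is $\nu$. So the list for $z$ has $y\nu(z)+O(1)$ entries with $s/p^s(x)\le y$, and likewise with strict inequality. Hence
\begin{equation}\label{eq:walk}
\log\Gamma(s,x)=\log s+\log\frac{\nu(z)}{p^s(x)}+O(1/s).
\end{equation}
In particular $|\log\Gamma(s,x)-\log s|\le b$ for a constant $b$.

Suppose that both inputs are drawn with bias $(-1)^su$. By~\eqref{eq:Lambda}, and because cross entropy is the tangent to entropy, the middle term of~\eqref{eq:walk} has mean
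\[
\psi(u)=-4c_1m_*(u-m_*)-\tfrac{c_0}2(u^2-y_*).
\]
We have $\psi(m_*)=0$ and $\psi'(m_*)\ne0$. So $\psi$ has a smooth local inverse $u(d)$, and the entropy of the input pair satisfies
\begin{equation}\label{eq:entropy}
2G(u(d)^2)=C_*+c_4d+O(d^2)
\end{equation}
for a constant $c_4$ and all small $d$.

\emph{The scheme.} Let $B=\frac12\log K$ be large and let $\kappa=7b^2+1$. For a register value $s$, put $\ell=\log s$ and $\rho=\min\{\ell,B-\ell\}$. Let $d=\kappa/\rho$ if $\ell\le B/2$, and $d=-\kappa/\rho$ otherwise. The register starts at $s_0=\lceil e^{B/2}\rceil$. At each step the users draw independent inputs with bias $(-1)^su(d)$ and replace $s$ by $\Gamma(s,x)$. If the new value has $\rho<\sqrt B$, they discard it and reset the register to $s_0$. All values that occur are at most $e^B$, so the width is at most $K$.

\emph{Stability.} Let $\ell'=\log\Gamma(s,X)$, so that $\E[\ell'-\ell|s]=d+O(e^{-\sqrt B})$. For $\Phi(\ell)=\ell^{-2}+(B-\ell)^{-2}$,
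\[
d\,\Phi'(\ell)=-2\kappa\rho^{-4}+2\kappa\rho^{-1}(B-\rho)^{-3}\le-\kappa\rho^{-4}+48\kappa B^{-4},
\]
as is seen by treating $\rho\le B/3$ and $\rho>B/3$ separately. Within distance $b$ of $\ell$ we have $\Phi''\le12(\rho-b)^{-4}\le14\rho^{-4}$. Taylor's theorem and the choice of $\kappa$ give
\[
\E[\Phi(\ell')|s]\le\Phi(\ell)-\rho^{-4}+O(B^{-4}).
\]
A reset lowers $\Phi$ by at least $1/(2B)$, since $\Phi(\log s_0)=O(B^{-2})$.

Take $n\ge B^3$. Let $\langle\cdot\rangle$ denote the expected average over the $n$ steps, and let $\epsilon$ be the expected fraction of steps with a reset. Summing the last inequality yields $\langle\rho^{-4}\rangle+\epsilon/(2B)=O(B^{-4})$. Thus
\[
\epsilon=O(B^{-3}),\qquad\langle d^2\rangle\le\kappa^2\langle\rho^{-4}\rangle^{1/2}=O(B^{-2}).
\]
Since $\ell$ stays in $[0,B]$, summing its increments gives
\[
|\langle d\rangle|\le B/n+B\epsilon+O(e^{-\sqrt B})=O(B^{-2}).
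\]

\emph{Reward.} The register is a function of the past inputs, so~\eqref{eq:entropy} gives $H(X_{1:n})/n=C_*+O(B^{-2})$. The inputs can be recovered backwards from the outputs, the final register, the reset times and the discarded values. With $H_b$ the binary entropy function, it follows that
\[
H(X_{1:n}|Z_{1:n})\le B+nH_b(\epsilon)+n\epsilon B=O(nB^{-2}).
\]
Subtracting gives $H(Z_{1:n})/n\ge C_*-O(B^{-2})$.
\end{IEEEproof}

Together, the two lemmas determine the order of the loss.

\begin{theorem}\label{th:adder}
For the sum rate of the binary adder channel, there are constants $0<c<c'$ such that
\[
\frac{c}{\log^2K}\le C-C^{(K)}\le\frac{c'}{\log^2K}\qquad\text{for all }K\ge2 .
\]
\end{theorem}
\begin{IEEEproof}
Letting $K\to\infty$ in Lemmas~\ref{lm:lower} and~\ref{lm:upper} gives $C=C_*$. The same lemmas then give the two bounds, after $c'$ is enlarged to cover small $K$.
\end{IEEEproof}

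We close with two remarks. First, the converse allows arbitrary dependence on the output history, whereas the scheme of Lemma~\ref{lm:upper} is time invariant and uses only its state and the latest output. On this channel, unlimited use of the common information can therefore reduce the loss by at most a constant factor. Second, we do not know the order of $C-C^{(K)}$ for the regular channels of Theorem~\ref{th:main}, and in particular whether it is also logarithmic.

\end{document}
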